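# A Short Proof of the Coupon Collector–LRU Relation, with an Error Bound and Conditions of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under independent references, the miss rate $MR[j]$ of an LRU cache of size $j$ is the arithmetic mean of a random variable whose harmonic mean is $1/\Delta E[T_j]$, the reciprocal of the coupon collector's expected wait for a $(j+1)$-th item. One variance estimate then gives $MR[j]-1/\Delta E[T_j]=O(\ln^2 j/j)$, uniformly over all popularities on more than $j$ items. It also gives Berthet's product form $MR[j]\cdot\Delta E[T_j]\to1$ under a mild condition on the tail of the popularity. Two examples show that the product form is false if no condition is imposed.

**Keywords:** Coupon Collector Problem, LRU, Missing Probability, Efron–Stein Inequality.

# 1. Introduction

The Coupon Collector Problem (CCP) and the Least Recently Used (LRU) cache can be built on the same random sequence. Items of $\{1,\dots,N\}$, $N>1$, are drawn independently according to a distribution $\{p_i\}$, the popularity. This is the Independent Reference Model (IRM), assumed throughout.

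The collector needs $T_j$ drawings to see $j$ distinct items, and we write $\Delta E[T_j]=E[T_{j+1}]-E[T_j]$. The cache keeps the last $j$ distinct items, and $MR[j]$ is its stationary miss rate. The main result of [Berthet17] is that $MR[j]\cdot\Delta E[T_j]\approx1$ for large $j$.

The sign $\approx$ is borrowed there from [Fagin77], where it means that two miss rates have the same limit. It can therefore be read in two ways:

- the **difference form**, $MR[j]-1/\Delta E[T_j]\to0$, which corresponds to Fagin's sense;
- the stronger **product form**, $MR[j]\cdot\Delta E[T_j]\to1$.

We prove the difference form for every popularity. The product form is not true for every popularity. We prove it under explicit conditions, which cover Fagin's scaling with a positive density, and for every power law.

### (i) Organization of the paper

Section 2 reduces the problem to a variance bound. Section 3 gives the theorem, its applications and the counterexamples. Sections 4 and 5 contain the conclusion and the references.

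The variance bound is proved in Appendix Section 6, so **Sections 2 and 6 carry the whole proof of the theorem**. Appendix Sections 7 and 8 are complements, on nearly full caches and on the Working Set function.

### (ii) Main reference works

[Fagin77] approximates the LRU miss rate through the Working Set function $WS(t)=\sum_i\big(1-(1-p_i)^t\big)$.

[Flajolet92] treats CCP and LRU in a common framework and gives exact formulas for both.

[BenHamou16] proves concentration for sums over the first $j$ distinct items by perturbing one drawing at a time. This is the closest precedent for our variance bound. Applied here, its variance factor scales with $(p_1-p_N)^2$, which is too large for skewed popularities.

[Berthet17] reaches the relation in three steps. It quotes Fagin's theorem, argues from limiting configurations that $WS^{-1}(j)\approx E[T_j]$, and then replaces the derivative of one side by the increment of the other, without an error estimate. We use none of these steps.

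[Jiang17] extends Fagin's approximation and obtains convergence rates under a condition on the tails of the popularity.

### (iii) Notation and tools

Items are numbered so that $p_1\ge\dots\ge p_N>0$. We write
$$P_J=\sum_{i\in J}p_i,\qquad r_k=\sum_{i>k}p_i,\qquad H_j=\sum_{m=1}^j\frac1m .$$
In particular $r_0=1$.

Two textbook inequalities are used. Let $X_1,\dots,X_N$ be independent real random variables.

- **Efron–Stein** ([Boucheron13], Theorem 3.1). If $Z,Z_1,\dots,Z_N$ are square-integrable functions of these variables and $Z_i$ does not depend on $X_i$, then $\operatorname{Var}Z\le\sum_iE[(Z-Z_i)^2]$.
- **Harris** ([Boucheron13], Theorem 2.15). If $f,g\ge0$ are functions of these variables, with $f$ non-decreasing and $g$ non-increasing in each one, then $E[fg]\le E[f]\,E[g]$.

# 2. Q Variable: Missing Probability

### (i) Two exact formulas

Fix $1\le j<N$. Let $S$ be the set of the first $j$ distinct items drawn, and put $Q=1-P_S$. Since $S$ has $j$ elements, $Q\ge r_j>0$.

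Given $S$, the wait $T_{j+1}-T_j$ is geometric with success probability $Q$.

The stationary cache holds the first $j$ distinct items met when the past is read backwards. Its content is therefore distributed as $S$, and is independent of the next request. Hence

$$\boxed{MR[j]=E[Q],\qquad \Delta E[T_j]=E[1/Q].}\tag{1}$$

These formulas are known. Written as sums over permutations, they are those of [King71] and [Ferrante12], whose resemblance is noted in [Berthet16].

### (ii) Reduction to a variance

Put $\mu=E[Q]$ and $\Delta=E[1/Q]$. Expanding the square gives
$$E\left[\frac{(Q-\mu)^2}{Q}\right]=\mu(\mu\Delta-1).$$
Thus $\mu\Delta\ge1$, and so $\mu-1/\Delta=(\mu\Delta-1)/\Delta\le\mu(\mu\Delta-1)$. Since $Q\ge r_j$,

$$0\le MR[j]-\frac1{\Delta E[T_j]}\le\frac{\operatorname{Var}Q}{r_j}.\tag{2}$$

### (iii) Variance bound

**Lemma.** For any popularity and any integers $3\le d\le j<N$,
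$$\boxed{\operatorname{Var}Q\le\frac{8H_j^2}{d-2}\;r_j\,r_{j-d}.}\tag{3}$$

The proof is in Appendix Section 6.

# 3. Relation between Waiting Time and Miss Rate

### (i) Uniform popularity

If $p_i=1/N$, then $Q$ is the constant $1-j/N$, and (1) gives $MR[j]\cdot\Delta E[T_j]=1$.

### (ii) General popularity

**Theorem.** For any popularity and any integers $3\le d\le j<N$,

$$\boxed{0\le MR[j]-\frac1{\Delta E[T_j]}\le\frac{8H_j^2}{j-2}}\tag{4}$$

and

$$\boxed{1\le MR[j]\cdot\Delta E[T_j]\le1+\frac{8H_j^2}{d-2}\cdot\frac{r_{j-d}}{r_j}.}\tag{5}$$

*Proof.* By (2) and (3), the difference in (4) lies between $0$ and $8H_j^2\,r_{j-d}/(d-2)$. Taking $d=j$ gives (4). Multiplying instead by $\Delta E[T_j]=E[1/Q]\le1/r_j$ gives (5). QED

Inequality (4) is the difference form, uniformly in $N$ and in the popularity. The $p_i$ need not be small.

### (iii) Conditions for the product form

**Corollary 1.** Along any sequence of popularities and sizes $j<N$ with $j\to\infty$, the product $MR[j]\cdot\Delta E[T_j]$ tends to 1 under either of these conditions:

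- (a) $j\cdot MR[j]/\ln^2j\to\infty$;
- (b) $r_{j-d}/r_j=o(d/\ln^2j)$ for some choice of integers $3\le d\le j$.

*Proof.* For (a), divide (4) by $MR[j]$. For (b), use (5). QED

For an arbitrary popularity, one can also count the sizes at which the product is not close to 1.

**Corollary 2.** Let $\varepsilon>0$ and $d=2+\lceil8eH_N^2/\varepsilon\rceil$. The product exceeds $1+\varepsilon$ for at most $d\,(1+\ln(1/p_N))$ sizes $j\in\{1,\dots,N-1\}$.

*Proof.* By (5), such a size has $j<d$ or $\ln(r_{j-d}/r_j)>1$. These logarithms are non-negative, and
$$\sum_{j=d}^{N-1}\ln\frac{r_{j-d}}{r_j}\le d\sum_{k=1}^{N-1}\ln\frac{r_{k-1}}{r_k}=d\ln\frac1{p_N}.\qquad\text{QED}$$

For example, if $p_N\ge N^{-C}$ with $C$ and $\varepsilon$ fixed, only $O(\ln^3N)$ sizes are exceptional.

### (iv) Application: Fagin's scaling and power laws

**Fagin's scaling.** The probabilities are, up to order, $F(i/N)-F((i-1)/N)$ for a fixed distribution function $F$ on $[0,1]$, and $j/N\to\beta\in(0,1)$. Suppose $F$ has a density $f$ that is positive almost everywhere.

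Choose $\eta>0$ so that $\{f<\eta\}$ has measure at most $(1-\beta)/2$. Since $r_j$ is the integral of $f$ over a set of measure $1-j/N$,
$$MR[j]\ge r_j\ge\eta(1-\beta)/2-o(1).$$
By (4), the product is $1+O(\ln^2N/N)$.

**Power laws.** For $p_i\propto i^{-a}$ with $a\ge0$ fixed,
$$\boxed{MR[j]\cdot\Delta E[T_j]\to1\ \text{ as } j\to\infty,\ \text{ uniformly in } N>j.}$$

Take $d=\min(N-j,\lfloor j/2\rfloor)$. Then
$$r_{j-d}-r_j=\sum_{i=j+1}^{j+d}p_{i-d}\le2^ar_j,$$
so (5) settles the case $N-j\ge\ln^3j$. The remaining sizes are treated in Appendix Section 7.

### (v) Two popularities for which the product form fails

Let $A$ be the event $S=\{1,\dots,j\}$, on which $Q=r_j$. Suppose that $Q\ge\rho\,r_j$ outside $A$, where $\rho\ge1$. With $Q'$ an independent copy of $Q$, formula (1) gives
$$MR[j]\,\Delta E[T_j]=1+\frac12E\left[\frac Q{Q'}+\frac{Q'}Q-2\right]\ge1+\Pr[A]\Pr[A^c]\left(\rho+\frac1\rho-2\right).\tag{6}$$

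**Geometric popularity.** Let $p_i\propto2^{-i}$. Then $r_j<p_j$, and outside $A$ we have $Q\ge r_j+p_j-p_{j+1}\ge\frac32r_j$.

Item $j+1$ precedes item $j$ with probability $1/3$, so $\Pr[A^c]\ge1/3$. With the independent clocks of Section 6(i), $A$ occurs if the clocks below $1/p_j$ are exactly those of items $1,\dots,j$. Hence
$$\Pr[A]\ge e^{-1}\prod_{m\ge0}\big(1-e^{-2^m}\big)>0 .$$
By (6), the product stays bounded away from 1 for all $1\le j<N$.

**Two-level popularity.** Let $N=2j$. Give weight 1 to each of the first $j$ items and weight $1/(jH_j)$ to each of the others, then normalize. We have $1/(j+1)\le p_1<1/j$ and $r_j=p_1/H_j$. Outside $A$ we have $Q\ge p_1$, so we may take $\rho=H_j$. Moreover
$$\frac1{\Pr[A]}=\prod_{m=1}^j\left(1+\frac1{mH_j}\right)\in[2,e].$$
By (6), the product tends to **infinity**, although $j/N$ is fixed and all the $p_i$ tend to 0.

In this example $MR[j]\ge p_1/2$ and $1/\Delta E[T_j]\le e\,p_1/H_j$. So both (4) and condition (a) are optimal up to a factor of order $\ln^2j$.

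# 4. Conclusion

The relation between CCP and LRU says that the arithmetic and harmonic means of the missing probability are close. Under IRM, their difference is $O(\ln^2j/j)$ for every popularity. Their ratio tends to 1 under either condition of Corollary 1 and for every fixed power law, but not in general.

# 5. References

[BenHamou16] Ben-Hamou, A., Peres, Y., Salez, J. (2016). Weighted sampling without replacement. arXiv:1603.06556.

[Berthet16] Berthet, C. (2016). Identity of King and Flajolet & al. Formulae for LRU Miss Rate Exact Computation. arXiv:1607.01283.

[Berthet17] Berthet, C. (2017). Contributions to the Generalized Coupon Collector and LRU Problems. arXiv:1706.05250.

[Boucheron12] Boucheron, S., Thomas, M. (2012). Concentration inequalities for order statistics. arXiv:1207.7209.

[Boucheron13] Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

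[Che02] Che, H., Tung, Y., Wang, Z. (2002). Hierarchical web caching systems: modeling, design and experimental results. *IEEE Journal on Selected Areas in Communications*, 20(7), 1305–1314.

[Fagin77] Fagin, R. (1977). Asymptotic miss ratios over independent references. *Journal of Computer and System Sciences*, 14(2), 222–250.

[Ferrante12] Ferrante, M., Frigo, N. (2012). On the expected number of different records in a random sample. arXiv:1209.4592.

[Fill96] Fill, J. A., Holst, L. (1996). On the distribution of search cost for the move-to-front rule. *Random Structures & Algorithms*, 8, 179–186.

[Flajolet92] Flajolet, P., Gardy, D., Thimonier, L. (1992). Birthday paradox, coupon collectors, caching algorithms and self-organizing search. *Discrete Applied Mathematics*, 39(3), 207–229.

[Jiang17] Jiang, B., Nain, P., Towsley, D. (2017). On the convergence of the TTL approximation for an LRU cache under independent stationary request processes. arXiv:1707.06204.

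[King71] King, W. F. (1971). Analysis of demand paging algorithms. *Proceedings of the IFIP Congress*.

# 6. Appendix: Proof of the Variance Bound

The exponential clocks below are standard [Fill96]. Leaving one item out of the threshold time follows [Che02]. Efron–Stein and Harris are combined for order statistics in [Boucheron12]. The count in step (iv) is a random counterpart of the lower bound in Proposition 4.1 of [Jiang17].

### (i) Clocks

Let the drawings occur at the points of a Poisson process of rate 1. The times $X_i$ at which the items first appear, called clocks, are independent exponential variables with rates $p_i$. Write $X_{(1)}<\dots<X_{(N)}$ for their ordered values. Then $S$ consists of the items with the $j$ smallest clocks. Put
$$L=\max_{i\le j}\,p_iX_i .$$

### (ii) Changing one clock

Let $Q_i$ be the value of $Q$ when $X_i$ is replaced by $0$ if $i\le j$, and by $+\infty$ if $i>j$. It does not depend on $X_i$. The set $S$ changes in only two cases:

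- $i\le j$ and $i\notin S$: item $i$ replaces the item with clock $X_{(j)}$;
- $i>j$ and $i\in S$: item $i$ is replaced by the item with clock $X_{(j+1)}$.

Because $|S|=j$, the two cases concern equally many indices $i$.

Let $h$ be the smallest index with $X_h\ge X_{(j)}$. Only $j-1$ clocks lie below $X_{(j)}$, so $h\le j$. Each exchanged item has clock at least $X_{(j)}$ or index above $j$, and therefore has index at least $h$. Consequently
$$|Q-Q_i|\le p_h\le\frac{p_hX_h}{X_{(j)}}\le\frac L{X_{(j)}}.$$
The Efron–Stein inequality gives
$$\operatorname{Var}Q\le2\sum_{i>j}E\left[\frac{L^2}{X_{(j)}^2}\,1_{i\in S}\right].\tag{7}$$

### (iii) Integrating over one clock

Fix $i>j$, and let $Y_i$ be the $(j-1)$-th smallest of the clocks other than $X_i$. Then $X_{(j-1)}\le Y_i\le X_{(j)}$, so $X_{(j)}\ge\max(X_i,Y_i)$ when $i\in S$.

The clock $X_i$ is independent of $(L,Y_i)$, and its density is at most $p_i$. Term $i$ of the sum in (7) is therefore at most
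$$p_i\,E\left[L^2\int_0^\infty\frac{dx}{\max(x,Y_i)^2}\right]=2p_i\,E\left[\frac{L^2}{Y_i}\right]\le2p_i\,E\left[\frac{L^2}{X_{(j-1)}}\right].$$
Both $L$ and $X_{(j-1)}$ are non-decreasing in each clock. Summing over $i>j$ and applying the Harris inequality,
$$\operatorname{Var}Q\le4\,r_j\,E[L^2]\;E\left[\frac1{X_{(j-1)}}\right].\tag{8}$$

### (iv) The two expectations

The variable $L$ is the maximum of $j$ independent standard exponentials. Hence
$$E[L^2]=H_j^2+\sum_{m\le j}m^{-2}\le2H_j^2 .$$

Among any $j-1$ distinct items, at least $d-1$ have index above $j-d$. Drawings of such items form a Poisson process of rate $r_{j-d}$. So $X_{(j-1)}$ is at least the $(d-1)$-th point of that process, a Gamma variable of shape $d-1$ and rate $r_{j-d}$. Hence
$$E\left[\frac1{X_{(j-1)}}\right]\le\frac{r_{j-d}}{d-2}.$$

Substituting both bounds in (8) gives (3). QED

# 7. Appendix: Power Laws with a Nearly Full Cache

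Let $1\le m=N-j<\ln^3j$ and $w_i=p_i/p_N=(N/i)^a$. Fix $\varepsilon>0$. There are $m$ items outside $S$, so $Q\ge mp_N$, and (1) gives
$$MR[j]\,\Delta E[T_j]\le\frac{E[Q]}{mp_N}\le1+3\varepsilon+\sum_{i:\,w_i>1+3\varepsilon}w_i\Pr[i\notin S].$$
It suffices to show that the last sum tends to 0.

Put $t=\ln N/((1+2\varepsilon)p_N)$ and $\delta=\varepsilon/(1+2\varepsilon)$. Let $U$ count the clocks above $t$. If $U>m$, every item outside $S$ has its clock above $t$. Therefore
$$\Pr[i\notin S]\le N^{-w_i/(1+2\varepsilon)}+\Pr[U\le m].$$

For large $N$, the function $wN^{-w/(1+2\varepsilon)}$ decreases on $w\ge1$. The first terms thus contribute at most $(1+3\varepsilon)N^{-\delta}$ to the sum.

At least $cN$ items have $w_i\le1+\varepsilon$, where $c=c(a,\varepsilon)>0$. Hence $E[U]\ge cN^\delta$. As $U$ is a sum of independent indicators,
$$\Pr[U\le m]\le2^mE[2^{-U}]\le2^me^{-cN^\delta/2}.$$
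Since $m<\ln^3N$ and $\sum_iw_i\le N^{a+1}$, the second terms also contribute $o(1)$. QED

# 8. Appendix: Working Set at the Expected Waiting Time

On the way to the main relation, [Berthet17] states that $j-e^{-\gamma}<WS(E[T_j])<j$ for large $j$, where $\gamma$ is Euler's constant, and concludes that $WS(E[T_j])\approx j$. Our theorem needs neither statement. For completeness we prove that conclusion, and the double inequality for $j=N$. For $j<N$ our lower bound has the constant 1; **we do not obtain $e^{-\gamma}$ there**.

Put $\tau=E[T_j]=E[X_{(j)}]$ and $W(t)=\sum_i(1-e^{-p_it})$. For $t\ge1$ and $0<p<1$, the mean value theorem gives
$$0\le e^{-pt}-(1-p)^t\le te^{-p(t-1)}p^2/2\le p .$$
Hence $W(t)\le WS(t)\le W(t)+1$.

### (i) Partial collection

Uniformly over all popularities and all $2\le j\le N$,
$$\boxed{j-1\le WS(E[T_j])\le j+O(j^{2/3}).}$$

Define $Y_i$ as in Section 6(iii), now for every $i$. Exactly $j-1$ items satisfy $X_i<Y_i$. Since $E[Y_i]\le\tau$, Jensen's inequality gives
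$$j-1=\sum_iE[1-e^{-p_iY_i}]\le W(\tau).$$

For the upper bound, monotonicity in $j$ and $WS\le N$ allow us to assume $j>8$ and $N>u$, where $u=j+j^{2/3}$. Choose $t$ with $W(t)=u$. The number of distinct items drawn in a time window of length $t$ has mean $u$ and variance at most $u\le2j$. By Chebyshev's inequality, it is below $j$ with probability at most $q=2j^{-1/3}<1$.

Disjoint windows are independent, so $\tau\le t/(1-q)$. As $W$ is increasing and concave with $W(0)=0$, we get $W(\tau)\le u/(1-q)=j+O(j^{2/3})$. QED

### (ii) Complete collection

For any popularity,
$$\boxed{N-e^{-\gamma}<WS(E[T_N])<N.}$$

The upper bound is immediate. The function $M(t)=\sum_ie^{-p_it}$ is decreasing and log-convex. So, for some $\lambda>0$, we have $M(t)\ge M(\tau)e^{-\lambda(t-\tau)}$ for all real $t$. Using $1-x<e^{-x}$ for $x>0$,
$$\Pr[X_{(N)}\le t]<e^{-M(t)}\le\exp\big(-M(\tau)e^{-\lambda(t-\tau)}\big).$$
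The right side is a Gumbel distribution function with mean $\tau+(\gamma+\ln M(\tau))/\lambda$. That mean must be less than $E[X_{(N)}]=\tau$. Hence $N-WS(\tau)\le M(\tau)<e^{-\gamma}$. QED

### (iii) Note on the upper bound

The inequality $WS(E[T_j])<j$ does not hold beyond any threshold that is independent of the popularity. Fix $j\ge2$, take $p_1=1/2$ with the other probabilities equal, and let $N\to\infty$.

Item 1 is absent from the first $k$ distinct items with limiting probability $2^{-k}$. By (1),
$$E[T_j]\to\theta=\sum_{k=0}^{j-1}(2-2^{-k})=2j-2+2^{1-j}>j .$$
Therefore
$$WS(E[T_j])\to1-2^{-\theta}+\frac\theta2=j+2^{-j}-2^{-\theta}>j .$$
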